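# Exact Min-Max Location with $l_p$-Norms for Rational $p>1$, $p\neq2$: Equivalence with Convex Quadratically Constrained Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact solution of the single-facility min-max location problem with an $l_p$-norm, when the dimension is part of the input. For $p=1,2,\infty$, it is solvable in polynomial time. For every other fixed rational $p>1$, we prove that deciding the sign of a coordinate of the optimal location is polynomial-time Turing equivalent to the same question for solvable convex quadratically constrained programs whose optimal solutions agree on the answer. This holds even for unweighted demand points in $\{-1,0,1\}^s$. For every fixed integer $p\ge3$, feasibility of convex quadratic inequalities reduces to deciding whether equal $l_p$-balls have a common point. For $p=4,8,16,\dots$, these two problems are equivalent.

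**Key Words.** Location theory, min-max programming, $l_p$-norms, convex quadratic constraints, exact computation.

## 1. Introduction

Suppose that one facility has to serve the demand points $\mathcal D=\{d_1,\dots,d_n\}\subseteq\mathbb Z^s$. The unweighted Rawls problem is

$$\text{(R)}\qquad \min_{x\in\mathbb R^s}\varphi(x),\qquad \varphi(x):=\max_{1\le i\le n}\|x-d_i\|_p .$$

For $1<p<\infty$, the function $\varphi^p$ is strictly convex. Hence (R) has a unique solution $x^*$, called the center.

Problem (R) is a basic case of the general model of Frenk, Gromicho, and Zhang (Ref. 1). They observe that the values $p=1,2,\infty$ owe their popularity to tractability, although other values can describe real distances better (Ref. 2). Their ellipsoid algorithm treats all these norms alike, and their experiments show little dependence on $p$. One may therefore ask whether any tractability is lost by leaving the three classical norms.

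For approximate solutions, polynomial solvability is retained (Ref. 3). For the classical norms, (R) can even be solved exactly in polynomial time by linear or convex quadratic programming (Refs. 3 and 4; see Ref. 5 for related radius problems). We show that, for every other rational exponent, the exact problem is as hard as an arbitrary convex program with quadratic constraints.

To state this precisely, consider the *power programs* (compare Ref. 6)

$$\min\{y_0: g_i(y)\le0 \text{ for all } i\},\qquad g_i(y):=\sum_j\alpha_{ij}|y_j|^{p_j}+\langle a_i,y\rangle+c_i .\tag{1}$$

The data are rational, $\alpha_{ij}\ge0$, and the $p_j$ belong to a fixed finite set of rationals greater than 1. In the *sign problem* for (1), it is promised that optimal solutions exist and that $y_1>0$ holds for all of them or for none. One has to decide which. By completing squares and adding variables, every convex quadratically constrained program takes the form (1) with $p_j=2$ and $\alpha_{ij}\in\{0,1\}$. We compare four problems:

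- **QO:** the sign problem for these quadratic programs.
- **QF:** feasibility of a system of convex quadratic inequalities.
- **LOC$(p)$:** given $\mathcal D$, decide whether $x_1^*>0$.
- **COV$(p)$:** given $\mathcal D$ and a positive integer $\varrho$, decide whether $\varphi(x^*)\le\varrho$.

Throughout, $p$ is fixed and $s$ is part of the input. Our main result, Theorem 5.1, states that LOC$(p)$ and QO are polynomial-time Turing equivalent for every rational $p>1$, $p\ne2$. Theorem 4.1 reduces QF to COV$(p)$ for every integer $p\ge3$. We know of no polynomial algorithm for QO or QF.

Both hardness results allow very large coefficients. A *circuit* is a list of integers which starts with 1 and in which every later entry is specified as a sum, difference, or product of two earlier entries. The entries are *circuit integers*, and their quotients are *circuit numbers*. An instance of (1) is *succinct* if $a_i$ and $c_i$ are given by circuit numbers. Since our reductions accept succinct instances, both location problems are hard, for the stated exponents, for PosSLP. This is the problem of deciding whether a circuit integer is positive (Ref. 7).

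Earlier evidence against exact solvability in location theory includes the algebraic results of Bajaj (Ref. 8). The closest hardness results known to us concern semidefinite feasibility, to which Tarasov and Vyalyi (Ref. 9) reduce PosSLP, and Bodirsky, Loho, and Skomra (Ref. 10) reduce stochastic games. Exponential upper bounds for $p$-order cone programs are given in Ref. 11, and the gap between exact and approximate convex polynomial programming is discussed in Ref. 12. The reductions of Refs. 9 and 10 choose their constraints freely. In (R), there are no side constraints, and every distance involves every coordinate through the same function.

We borrow three ideas:

- Replacing an infinitely large parameter by a doubly exponential number, through quantifier elimination, appears in Ref. 10.
- Simulating circuits at a doubly exponentially small scale, with products taken from the Taylor expansion of a curved function, follows Refs. 13 and 14.
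- Lemma 5.2 adapts the reflection technique of Refs. 15 and 16.

## 2. Properties

We first explain how limit arguments are turned into polynomial reductions.

**Lemma 2.1.** Let $\Theta(\Lambda)$ be a first-order formula over the reals, of length $N\ge2$, with integer coefficients and one free variable. Let its degrees and its number of quantifier blocks be bounded by constants. If $\Theta(\Lambda)$ holds for all sufficiently large $\Lambda$, then it holds for all $\Lambda\ge2^{2^{N^c}}$, with $c$ depending only on these constants.

**Proof.** By Theorem 14.16 of Ref. 17, $\Theta$ is equivalent to a Boolean combination of sign conditions on integer polynomials in $\Lambda$, with degrees and coefficient bit sizes at most $2^{N^{O(1)}}$. By Cauchy's root bound, none of these signs changes beyond the stated value. □

This value is a circuit integer of polynomial size. Circuit numbers, maxima, and fixed rational powers can be described in a formula by additional variables. Whenever we "choose $\Lambda$ large," we apply Lemma 2.1 to the property just established. That property may refer to the unknown answer of the instance, since only a bound on the length of the formula is needed. All constructions below take polynomial time.

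**Lemma 2.2.** From a power program, possibly succinct, one can construct circuit numbers $K\ge1$ and $0<\vartheta<1$, and a maximum $g$ of functions as in (1), with either of the following properties on the box $\|y\|_\infty\le K$.

(a) Every minimizer of $g$ has $y_1>\vartheta$ if the answer to the sign problem is yes, and $y_1<\vartheta$ if it is no.

(b) The minimum of $g$ is negative if the program is feasible, and positive otherwise.

**Proof.** For (a), choose $K$ so large that the box contains an optimal solution. The optimal solutions in the box form a compact set, on which the required inequality holds for small $\vartheta$. Put

$$g:=\max\{(y_0+2K)/\Lambda,\ \max_i g_i\}.$$

Comparison with an optimal solution shows that, at a minimizer of $g$, the value $y_0$ is at most the optimal value and $g_i(y)\le3K/\Lambda$. All limit points of minimizers as $\Lambda\to\infty$ are therefore optimal, and we choose $\Lambda$ large.

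For (b), choose $K$ so that the box contains a feasible point if one exists. Then take $g:=\max_i g_i-1/\Lambda$ with $\Lambda$ large. □

Next, we separate the linear from the nonlinear terms. For rational $1<r\le2$, a problem in *normal form of order $r$* is

$$\text{(N)}\qquad\min_{u\in\mathcal U}F(u),\qquad F:=\max_iF_i,\qquad F_i(u):=\sum_{j\in S_i}|u_j|^r+\sum_kC_{ik}|b_k|^r,$$

where $\mathcal U$ is defined by inequalities $\sum_jA_{lj}u_j\le b_l$. Here $b$ is a vector of circuit integers, and $A$, $C$ have entries in $\{-1,0,1\}$. The inequalities include two bounds on each variable, and some point satisfies all of them strictly. We write $F^*$ for the optimal value.

**Lemma 2.3.** (a) From a succinct instance of QO, one can construct (N), of any fixed order $r$, with $F^*>0$. All minimizers have $u_1>0$ if the answer is yes, and all have $u_1<0$ if it is no.

(b) From a succinct instance of QF, one can construct (N) of order 2, with $F^*<0$ if the instance is feasible and $F^*>4$ otherwise.

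**Proof.** Apply Lemma 2.2, let $v$ be the minimum of $g$, and write its pieces as $\sum_{j\in S_i}y_j^2+2\sum_ja_{ij}y_j+c_i$. Choose $K'$ with $K^2+1-K'<v$. Introduce variables $y'_j\in[-1,1]$, replace the $i$th piece by

$$\sum_{j\in S_i}y_j^2+\sum_j\big[(\Lambda a_{ij}+y_j')^2-\Lambda^2a_{ij}^2\big]+c_i,$$

and add, for every $j$, the two pieces

$$(\Lambda\pm y_j)^2+(\Lambda^2\mp y'_j)^2-\Lambda^2-\Lambda^4-K'=\pm2\Lambda(y_j-\Lambda y'_j)+y_j^2+y_j'^2-K'.$$

The choice $y'=y/\Lambda$ shows that the new minimum is at most $v+o(1)$. Conversely, a value at most $v+1$ forces $\Lambda y'=y+O(1/\Lambda)$, and then the replaced pieces differ from the original ones by $o(1)$. So the minimum tends to $v$, and the $y$-parts of minimizers accumulate only at minimizers of $g$. Choose $\Lambda$ large.

Write each constant $c$ as $((c+1)/2)^2-((c-1)/2)^2$. If $r<2$, replace every square $z^2$, variable or constant, by

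$$|\Lambda'+z|^r+|\Lambda'-z|^r-2\Lambda'^r .$$

After division by $r(r-1)\Lambda'^{r-2}$, this tends to $z^2$ uniformly on bounded sets. A large $\Lambda'$ therefore preserves the property of the minimizers.

Introduce a variable for each nonconstant argument of a power, and the variable $u_1=y_1-\vartheta$. The defining equations have coefficients $\pm1$. Add large bounds on the new variables, and relax every linear inequality by a sufficiently small amount. This gives a strictly feasible point and, by compactness, preserves the relevant signs.

In case (a), add one large term $|b_k|^r$ to all pieces. Finally, multiply $u$ and $b$ by a large positive common denominator of $b$. This multiplies $F$ by the $r$th power of that number. □

We now describe the functions that demand points can produce. For an integer $d$, called a digit, put

$$e_d(x):=|x-d|^p-|d|^p,\qquad x\in\mathbb R.$$

The *mass* of a rational combination $\sum_dn_de_d$ is $\sum_dn_d$. The combination is a *mixture* if all $n_d\ge0$, and *balanced* if its mass is zero.

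**Lemma 2.4.** Let $\Phi(x)=\max_i\{c_i+\sum_jh_{ij}(x_j)\}$, where all $h_{ij}$ are mixtures of the same mass $m>0$. Let the digits lie in $\{-1,0,1\}$ or, for integer $p$, in $\{-p,\dots,p\}$. Suppose that all coefficients have a common denominator $M$, with $Mm$ and $M|c_i|$ polynomially bounded.

Then, for any sufficiently large, polynomially bounded integer $H$, one can construct demand points with coordinates in the same digit set such that

$$\varphi(x^*)^p=M\min\Phi+H.$$

Moreover, $x_1^*$ equals the first coordinate of the minimizer of $\Phi$.

**Proof.** Give each variable a block of $Mm$ coordinates, and add one last block. In block $j$, the $i$th demand point contains each digit $M$ times as often as its coefficient in $h_{ij}$ indicates. Its last block consists of zeros and ones.

Call a location regular if it equals a constant $x_j$ on each block $j$ and vanishes on the last block. The $p$th power of its distance to the $i$th point is $M\sum_jh_{ij}(x_j)$ plus an integer. Choose the number of ones so that this integer is $Mc_i+H$.

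Now close the point set under the simultaneous cyclic shift of the variable blocks and under the sign change of the last block. This does not alter $\varphi$ at regular locations. The center is unique, hence invariant under both maps, and hence regular. □

## 3. Hardness of Locating the Center

Let $p>1$ be rational, $p\ne2$, and put $r:=\min\{p,2\}$. We use the balanced combinations

$$\ell:=e_{-1}-e_1,\qquad \kappa:=\operatorname{sign}(p-2)\,(e_{-1}+e_1-2e_0).$$

The function $\ell$ is an increasing homeomorphism of $\mathbb R$. Near zero,

$$\ell(x)=2px+O(x^3),\qquad\kappa(x)=\kappa_0|x|^r(1+o(1)),$$

with $\kappa_0=p(p-1)$ for $p>2$ and $\kappa_0=2$ for $p<2$. For $p=2$, the combination $e_{-1}+e_1-2e_0$ vanishes identically. This is why the Euclidean norm escapes the construction.

Define further

$$\beta:=e_0,\quad\lambda_\pm:=2(e_{\mp1}-e_0),\qquad\text{if }p>2,$$

$$\beta:=(e_{-1}+e_1)/2,\quad\lambda_\pm:=\pm\ell,\qquad\text{if }p<2.$$

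In both cases, $\lambda_\pm$ is monotone with $\lambda_\pm(x)=\pm2px+o(x)$. For $m\ge2$, both $m\beta+\lambda_\pm$ and $m\beta+\kappa$ are mixtures. Also, $\beta$ is nonnegative and coercive, and

$$\beta(x)=O(|x|^{\max\{p,2\}})=o(|x|^r).\tag{2}$$

We place a copy of (N) at a very small scale $\sigma$, where (2) makes the terms $\beta(x_j)$ negligible. The variables $x$ will represent $\sigma u$, and further variables $w$ will represent $\sigma b$. Let $G(w,x)$ be the maximum of all the functions

$$\sum_{j:A_{lj}=1}\lambda_+(x_j)+\sum_{j:A_{lj}=-1}\lambda_-(x_j)-\ell(w_l),\tag{3}$$

$$\sum_{j\in S_i}\kappa(x_j)+\sum_kC_{ik}\kappa(w_k).\tag{4}$$

**Lemma 3.1.** Let (N) be as in Lemma 2.3(a). One can construct a circuit number $0<\eta<1$ with the following property. For every $0<\sigma<\eta$, there are $0<\tau_1<\tau_2\le\sigma^{(1+r)/2}$ and a point $x'$ such that, whenever $\|w-\sigma b\|_\infty\le\eta\sigma$:

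(a) $G(w,x')\le\tau_1$ and $6\sum_j\beta(x'_j)<(\tau_2-\tau_1)/2$;

(b) $G(w,x)\le\tau_2$ implies that $x_1$ has the sign which $u_1$ has at the minimizers of (N).

**Proof.** By compactness, there is $\gamma>0$ such that $u_1$ has this sign at every $u\in\mathcal U$ with $F(u)\le F^*+2\gamma$. Take a strictly feasible $u'$ with $F(u')<F^*+\gamma$, and put

$$x':=\sigma u',\qquad\tau_k:=\kappa_0\sigma^r(F^*+k\gamma),\quad k=1,2.$$

Let $\sigma\to0$ and $w/\sigma\to b$, and substitute $x=\sigma u$. Then (3), divided by $2p\sigma$, tends to $\sum_jA_{lj}u_j-b_l$. Similarly, (4), divided by $\kappa_0\sigma^r$, tends to $F_i(u)$. Both limits are uniform for bounded $u$. Together with (2), this gives (a).

Suppose that $G(w,x)\le\tau_2$. The rows bounding the variables and the monotonicity of $\lambda_\pm$ give $x=O(\sigma)$. Every limit point of $x/\sigma$ lies in $\mathcal U$ and satisfies $F\le F^*+2\gamma$, which gives (b). The assertion thus holds for all small $\eta$, and Lemma 2.1 applies. □

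It remains to make the demand points generate $w$. After enlarging $b$, assume that it is the complete list $b_0=1,b_1,b_2,\dots$ of a circuit.

We evaluate this circuit in *layers*. Layer 0 consists of one positive number. Let layer $l-1$ be $(v_0,\dots,v_{l-1})$. Then layer $l$ is

$$(v_0,\dots,v_{l-1},\,v_i\pm v_j)\quad\text{if }b_l=b_i\pm b_j,$$

$$(v_0v_0,\dots,v_{l-1}v_0,\,v_iv_j)\quad\text{if }b_l=b_ib_j.$$

In a *perturbed evaluation*, each new entry is also multiplied by a positive number common to its layer and by an individual error factor.

**Lemma 3.2.** Given a circuit number $\eta>0$, one can construct $\Lambda$ such that the following holds for every $l$. If all error factors up to layer $l$ are within $1/\Lambda$ of 1, then layer $l$ satisfies $v_0>0$ and $|v_i/v_0-b_i|\le\eta/4$.

**Proof.** By homogeneity, the ratios $v_i/v_0$ depend only on the error factors. They equal $b_i$ when all these factors are 1, and they are continuous there. Apply Lemma 2.1. □

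A *gate* for a variable $z_k$ is one of the functions

$$\ell(z_k)-\delta,\qquad\ell(z_k)-\kappa(z_i),\qquad\ell(z_k)-\ell(z_i),\qquad\ell(z_k)-\ell(z_i)\mp\ell(z_j).$$

Here $i,j<k$, and $\delta>0$ is a small rational depending only on $p$. If each variable has one gate $E_k$, the triangular system $E(z)=\rho$ defines a homeomorphism $\rho\mapsto z(\rho)$. Put

$$\psi:=2(e_{-1}+e_0+e_1),\qquad B(z):=\sum_k\psi(z_k).$$

**Lemma 3.3.** Given $b$ and $0<\eta<1$, one can construct gates in variables $z$, with a subvector $w$, such that the following holds for some $0<\sigma<\eta$. On the cube $\|\rho\|_\infty\le\sigma^{(1+r)/2}$, we have $\|w(\rho)-\sigma b\|_\infty\le\eta\sigma$, and $B(z(\rho))$ is $1/2$-Lipschitz in the maximum norm.

**Proof.** In the variables $v_k:=\ell(z_k)$, the gates perform copies, sums, differences, and the map $\chi:=\kappa\circ\ell^{-1}$. Near zero, $\ell^{-1}$ and $e_{-1}+e_1$ are analytic. Hence there are $a,c>0$ with

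$$\chi''(v)=cv^{r-2}(1+O(v^a)),\qquad v\downarrow0.\tag{5}$$

Moreover, the derivatives of $\chi$ and $\psi\circ\ell^{-1}$ are $O(|v|^{r-1})$. Take $\delta$ so small that $|\chi'|\le1/2$ on $[-3\delta,3\delta]$ and $0<\chi(v)\le v^{(1+r)/2}$ on $(0,\delta]$.

Start with the chain $v_0=\delta$, $v_k=\chi(v_{k-1})$ for $k\le N$. Its final value $\epsilon$ is positive and doubly exponentially small in $N$. Every smallness condition imposed on $\epsilon$ below is independent of $N$ and at most doubly exponential in the input size. A polynomial $N$ therefore suffices.

After the chain, evaluate the layers, starting from $\chi(\epsilon)$. Copies, sums, and differences are exact. A product $vv'$ is replaced by

$$\chi(\epsilon+v+v')-\chi(\epsilon+v)-\chi(\epsilon+v')+\chi(\epsilon).\tag{6}$$

If $|v|,|v'|\le\epsilon^{(1+r)/2}$, then (6) equals $\chi''(\xi)vv'$ with $|\xi-\epsilon|\le|v|+|v'|$. By (5), this is $c\epsilon^{r-2}vv'$ times an error factor, which is admissible in Lemma 3.2 for small $\epsilon$.

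The required bound on the entries follows by induction. The first entry starts at $O(\epsilon^r)$ and never increases, since a product layer multiplies it by $O(\epsilon^{2r-2})$. By Lemma 3.2, the other entries are at most $\|b\|_\infty+1$ times as large.

Let $w$ be the $z$-variables of the last layer, and let $2p\sigma$ be the first entry of that layer. For small $\epsilon$, we obtain $\sigma\le\epsilon<\eta$ and $\|w(0)-\sigma b\|_\infty\le\eta\sigma/2$.

Now let $\rho$ range over the cube. Since $|\chi'|\le1/2$, each chain value is 2-Lipschitz in $\rho$, and $|v_k|\le3\delta2^{-k}$. The chain thus contributes

$$O\Big(\sum_{k\ge0}(\delta2^{-k})^{r-1}\Big)$$

to the Lipschitz constant of $B$. This is at most $1/4$ for small $\delta$, independently of $N$.

If $T$ gates follow the chain, their values are $3^{T+1}$-Lipschitz in $\rho$. For small $\epsilon$, they move by at most $\eta\sigma/2$ and remain $O(\epsilon)$. Since $\ell^{-1}$ is 1-Lipschitz near zero, the bound on $w(\rho)$ follows. These gates contribute $O(T3^T\epsilon^{r-1})\le1/4$ to the Lipschitz constant of $B$. □

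The three lemmas yield the first half of the main result.

**Theorem 3.1.** For every rational $p>1$, $p\ne2$, succinct QO has a polynomial-time many-one reduction to LOC$(p)$ with $\mathcal D\subseteq\{-1,0,1\}^s$.

**Proof.** Apply Lemmas 2.3(a), 3.1, and 3.3, and define

$$\Phi(x,z):=6\sum_j\beta(x_j)+B(z)+t(x,z),\qquad t(x,z):=\max\{\|E(z)\|_\infty,G(w,x)\}.$$

In each piece of $\Phi$, a variable $z_k$ enters through $\psi$, $\psi\pm\ell$, $\psi\pm2\ell$, or $\psi\pm\kappa$. A variable $x_j$ enters through $6\beta$, $6\beta+\lambda_\pm$, or $6\beta+\kappa$. All these functions are mixtures of mass 6. So $\Phi$ is convex, and Lemma 2.4 applies.

Let $(x,z)$ minimize $\Phi$ subject to $\|E(z)\|_\infty\le\tau_2$, and suppose that $t(x,z)\ge\tau_2$. Truncate each component of $E(z)$ to $[-\tau_1,\tau_1]$, and call the result $\rho'$. No component moves by more than $\tau_2-\tau_1$. Lemmas 3.1(a) and 3.3 give

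$$\Phi(x',z(\rho'))<\frac{\tau_2-\tau_1}2+B(z)+\frac{\tau_2-\tau_1}2+\tau_1=B(z)+\tau_2\le\Phi(x,z),$$

a contradiction.

Hence $t(x,z)<\tau_2$, and the restriction on $z$ is inactive. By convexity, $(x,z)$ is the global minimizer of $\Phi$. By Lemma 3.1(b), the sign of $x_1$ gives the answer, and by Lemma 2.4 this number is the first coordinate of the center. □

Observe that LOC$(4)$ is an instance of QO with ordinary integer data: minimize $y_0$ subject to

$$(x_j-d_{ij})^2\le u_{ij},\qquad\sum_ju_{ij}^2\le y_0.\tag{7}$$

Thus Theorem 3.1 also reduces succinct QO to QO. This will be used in Section 5.

## 4. Hardness of the Covering Problem

The optimal value in Theorem 3.1 contains the cost $B(z)$ of generating $w$, which hides the much smaller contribution of (N). For integer $p$, we can design the gates so that this cost cancels exactly.

Let $p\ge3$ be an integer, and put

$$q:=\max\{p-1,3\},\qquad\hat\psi:=\frac1{2p}\sum_{1\le|d|\le p}e_d.$$

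On $[-1,1]$, the mixture $\hat\psi$ is an even polynomial of degree at most $p$. Its coefficients are nonnegative, and its quadratic coefficient is at least 1.

**Lemma 4.1.** Every rational polynomial of degree at most $q$ which vanishes at zero agrees on $[-1,1]$ with a balanced combination with digits $\pm1,\dots,\pm p$.

**Proof.** For $0\le j<p$, the coefficient of $x^{p-j}$ in $\sum_{d=1}^pn_de_{-d}$ is $\binom pj\sum_dn_dd^j$. The Vandermonde matrix is invertible, so these coefficients can be prescribed. The one for $j=0$ is the mass. For $p=3$, use also $\ell(x)=6x+2x^3$. □

**Theorem 4.1.** For every integer $p\ge3$, succinct QF has a polynomial-time many-one reduction to COV$(p)$ with $\mathcal D\subseteq\{-p,\dots,p\}^s$. For $p=4,8,16,\dots$, the problems COV$(p)$ and QF are many-one equivalent.

**Proof.** Take (N) from Lemma 2.3(b). Define $G$ as before, but replace $\kappa(w_k)$ in (4) by the balanced combination representing $\kappa_0w_k^2$. The limits in the proof of Lemma 3.1, together with Lemma 2.1, give $0<\eta<1/5$ with the following property. Whenever $0<\sigma<\eta$ and $\|w-\sigma b\|_\infty\le\eta\sigma$:

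(i) if the instance is feasible, some $x'$ satisfies $G(w,x')\le0$ and $\sum_j\beta(x'_j)\le\sigma^{5/2}$;

(ii) if it is infeasible, $G(w,x)\ge3\kappa_0\sigma^2$ for all $x$.

Indeed, in (i) we take $x'=\sigma u'$, with $u'$ strictly feasible and $F(u')<0$. A failure of (ii) in the limit would give $F^*\le3$.

*Gates.* Assign a polynomial $P_k$ in earlier variables to each variable $z_k$. Put $P_0:=1$ and $P_k:=z_{k-1}^2$ for $1\le k\le N$. Let $z_N$ be layer 0, and let the later $P_k$ be the copies, sums, differences, and products which evaluate the layers. The last layer is $w$.

Let $T_k$ consist of $k$ and the at most two indices occurring in $P_k$. For every $a\in\{-p,\dots,p\}^{T_k}$, introduce a variable $y_{k,a}$, intended to equal $\langle a,z\rangle$. Consider the polynomial

$$\hat B(z):=\sum_k\hat\psi(z_k)+\sum_{k,a}\hat\psi(\langle a,z\rangle).$$

By symmetry, it is even in each variable and has nonnegative coefficients. Assigning each monomial to its last variable gives

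$$\hat B(z)=\sum_kc_kz_k^2(1+\pi_k(z)).$$

Here $c_k\ge1$, and $\pi_k$ is a polynomial in $z_0^2,\dots,z_k^2$ with nonnegative coefficients and no constant term. For a small $\delta>0$, define

$$R_k(z):=c_k\big[z_k(1+\pi_k(z))-\delta P_k(z)\big],\qquad W(z):=\sum_kc_kz_kP_k(z).$$

The cancellation rests on the identity

$$\hat B(z)-\delta W(z)=\sum_kz_kR_k(z).\tag{8}$$

Each monomial of $R_k$ and $W$ has degree at most $q$, and its variables lie in a single set $T_{k'}$. For $j\le q$, the powers $\langle a,z\rangle^j$ span all forms of degree $j$ in these variables, because a form of this degree vanishing on the grid is zero. By Lemma 4.1, we can therefore represent $R_k$ and $W$ by functions $\tilde R_k(y)$ and $\tilde W(y)$, each a constant plus a sum of balanced combinations. They agree with $R_k$ and $W$ when all $y_{k,a}=\langle a,z\rangle\in[-1,1]$.

*Objective function.* Write $\zeta:=(z,y)$, and put

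$$t(\zeta):=\max_{k,a}\max\{|\tilde R_k(y)|,\ |y_{k,a}-\langle a,z\rangle|\},$$

$$J(\zeta):=m\Big[\sum_k\hat\psi(z_k)+\sum_{k,a}\hat\psi(y_{k,a})-\delta\tilde W(y)\Big],$$

$$\Phi(x,\zeta):=m\sum_j\beta(x_j)+J(\zeta)-\kappa_0w_0^2+\max\{t(\zeta),G(w,x)\}.$$

Linear terms and $w_0^2$ stand for their balanced representations. Choose the integer $m\ge2$ so that $m\hat\psi/2$ dominates, coefficient by coefficient, the balanced terms in $\zeta$ outside $J$ in every piece, for all $\delta\le1$. Then choose $1/\delta$ as an integer so large that $\hat\psi/2$ dominates the terms of $\delta\tilde W$. Both integers can be polynomial in the number of variables, and $\Phi$ has the form required in Lemma 2.4.

*Estimates.* The system $R(z)=0$ is triangular, with $\partial R_k/\partial z_k\ge1$. Its solution satisfies

$$\bar z_k=\delta P_k(\bar z)/(1+\pi_k(\bar z)).$$

Let $\bar\zeta$ be this solution together with the intended $y$, so that $\|\bar\zeta\|_\infty\le3p\delta$. There is a polynomially bounded $\Pi$, independent of $\delta$, such that for $\delta,\|\zeta\|_\infty\le1/(3p)$,

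$$|J(\zeta)|\le\Pi\,(\|\zeta\|_\infty+\delta)\,t(\zeta),\qquad\|\zeta-\bar\zeta\|_\infty\le2^\Pi t(\zeta).\tag{9}$$

To see this, move $y$ to its intended value, a distance of at most $t(\zeta)$. It follows that $|R_k(z)|$ is at most a polynomial multiple of $t(\zeta)$. The first bound now follows from (8) and $\hat\psi'(0)=0$. The second follows by induction along the triangular system.

We have $0<\epsilon:=\bar z_N\le\delta^{2^N}$, and all later $\bar z_k$ have modulus at most $\epsilon$. For $k>N$, the polynomial $\pi_k$ involves no variable before $z_N$. So $\bar z$ is a perturbed evaluation with common factors $\delta$, and its error factors differ from 1 by at most a polynomial multiple of $\epsilon^2$.

Put $\sigma:=\bar w_0$, and let $\mathcal Z$ be the cube of radius $\sigma^{3/2}$ around $\bar\zeta$. Decrease $\delta$, keeping $1/\delta$ polynomial, so that (9) applies on $\mathcal Z$ and gives $|J|\le t/2$ there. Since $\epsilon$ is doubly exponentially small in $N$, Lemma 3.2 shows that a polynomial $N$ ensures

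$$0<\sigma<\eta,\qquad\|w-\sigma b\|_\infty\le\eta\sigma\ \text{ on }\mathcal Z,\qquad\sqrt\sigma\,(m+\kappa_02^{\Pi+2})<1.$$

*The two cases.* If the instance is feasible, (8) and (i) give

$$\Phi(x',\bar\zeta)\le m\sigma^{5/2}-\kappa_0\sigma^2<0.$$

If it is infeasible, (ii) gives, for $\zeta\in\mathcal Z$ and every $x$,

$$\Phi(x,\zeta)\ge\tfrac32\kappa_0\sigma^2-(1+\eta)^2\kappa_0\sigma^2>0.$$

To treat the remaining points, note that $\Phi\ge\Phi_0:=J-\kappa_0w_0^2+t$, and that $\Phi_0$ is convex. It is negative at $\bar\zeta$. On the boundary of $\mathcal Z$, (9) gives

$$\Phi_0\ge2^{-\Pi-1}\sigma^{3/2}-2\kappa_0\sigma^2>0.$$

By convexity, $\Phi_0>0$ outside $\mathcal Z$. Hence $\min\Phi>0$.

Lemma 2.4, with $H=\varrho^p$ for a suitable integer $\varrho$, completes the reduction. If $p$ is a power of 2, repeated squaring as in (7) expresses COV$(p)$ as an instance of QF. □

## 5. Inner and Outer Approximation Algorithm

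We now reduce power programs to QO. An accuracy $\eta$ which is doubly exponentially small is needed, so a geometric convergence rate is not sufficient. The algorithm below uses a number of quadratic subproblems that grows only like $\log\log(1/\eta)$. The values of these subproblems are too long to be written down, and we first show how to compute with them.

**Definition 5.1.** A *procedure* starts from circuit numbers and performs real arithmetic operations, sign tests, and value steps. A value step returns

$$V(\xi):=\min_{y\in\mathcal Q}\max_l\Big(\xi_{l0}+\sum_j\xi_{lj}y_j\Big),\tag{10}$$

where the $\xi_{lj}$ were computed earlier. The set $\mathcal Q$ is nonempty and is given by succinct quadratic constraints, including a bound $\|y\|_\infty\le K$. Each step, including the description of $\mathcal Q$, is determined in polynomial time by the input and the outcomes of earlier sign tests.

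**Lemma 5.1.** The sign tests of a procedure with polynomially many steps can be decided in polynomial time with an oracle for QO.

**Proof.** The numbers computed before a given test are defined by a formula of polynomial length with two quantifier blocks. Lemma 2.1 gives $\Lambda$ such that each nonzero one has modulus in $[1/\Lambda,\Lambda]$. It suffices to construct a succinct quadratic program in which one variable is within $1/(4\Lambda)$ of the tested number at every optimal solution. Comparing that variable with $\pm1/(2\Lambda)$ gives two instances of succinct QO, which reduce to QO by Theorem 3.1 and (7).

A *module* is a succinct convex quadratic system in inputs and further bounded variables, with a linear objective $c$ and a tolerance $0<\tau<1$. For all inputs in a prescribed box, it must be feasible and satisfy $0\le c\le1$. Its possible outputs are its $\tau$-optimal solutions for fixed inputs.

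Suppose that a second module takes variables of a first as inputs, and that its input box covers their bounds. Join the two systems, with objective $(c_1+\tau_1c_2/2)/2$ and tolerance $\tau_1\tau_2/4$. An output of the joint module is $\tau_1$-optimal for the first module. Given the variables of the first, it is $\tau_2$-optimal for the second. So modules can be composed, and their sizes grow additively.

Sums are exact. A square is approximated by minimizing $w$ subject to $\xi^2\le w$ and a large upper bound, and products follow from squares. For (10), first obtain $w_{lj}$ within $h^2$ of $\xi_{lj}^2$. Then minimize a suitably bounded variable $v$ subject to $y\in\mathcal Q$ and

$$\xi_{l0}+\sum_j\frac{(\xi_{lj}+hy_j)^2-w_{lj}}{2h}\le v\qquad\text{for all }l.$$

These constraints are jointly convex, and each summand is within $h(K^2+1)/2$ of $\xi_{lj}y_j$. The objectives are rescaled to $[0,1]$. Division reduces to (10), since

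$$1/\xi=\min_{|y|\le\Lambda}\big(y+2\Lambda|\xi y-1|\big),\qquad|\xi|\ge1/\Lambda.$$

Thus every step can be approximated to any accuracy given by a circuit number. Within distance 1 of their exact inputs, all these operations have a Lipschitz constant bounded by a circuit number $L\ge1$. Errors of size $h$ in $T$ steps accumulate to at most $(L+1)^Th$. A sufficiently small $h$ gives the required program. □

We shall minimize

$$F(z):=\max_i\Big\{\sum_{j=1}^k\alpha_{ij}f_j(z_j)+\langle a_i,z\rangle+c_i\Big\},\qquad f_j(z):=|z|^{p_j},\tag{11}$$

over a box in $[-1,1]^k$, where all data are circuit numbers and $\alpha_{ij}\ge0$. Given the accuracy $0<\eta<1$, put

$$\eta':=\eta\Big/\Big(6+6\sum_{i,j}\alpha_{ij}\Big).$$

A *$\theta$-model* of $f_j$ on an interval is a convex function $\mu_j$ satisfying there

$$f_j\le\mu_j\le(1+\theta)f_j+\eta'.\tag{12}$$

Away from zero, Taylor polynomials provide such models. The next lemma provides a first model which is valid at all relevant scales.

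**Lemma 5.2.** For fixed rational $p>1$ and $\theta=2^{-h}\le1$, the function $|z|^p$ has a $\theta$-model on $[-1,1]$ which is the optimal value function of a succinct linear program with bounded variables. The construction is polynomial in $h$ and the circuit size of $\eta'$.

**Proof.** Put $P:=\lceil p\rceil$ and $\omega:=1+\theta/(6P)$, so that $\omega^{3P}\le1+\theta$. Define

$$L_i(u,v):=(\omega^{-i}u+\omega^iv)/2,\qquad\Gamma_l:=\min_{0\le i<2^l}L_i.$$

Let $\lambda:=\omega^{2^{l+1}-1}$. Then $L_i(\lambda v,u/\lambda)=L_{2^{l+1}-1-i}(u,v)$, and $\Gamma_l$ is nonincreasing in the direction $(-\lambda,1)$. Consequently,

$$\Gamma_{l+1}(u,v)=\max\{\Gamma_l(u-\lambda\tau,v+\tau):\ \tau\ge0,\ \tau\ge u/\lambda-v\}.$$

The hypograph of $\Gamma_l$ therefore has a succinct linear description with $O(l)$ variables and constraints. Put

$$\Gamma(u,v):=\Gamma_l(\omega^{2^{l-1}}u,\ \omega^{-2^{l-1}}v).$$

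This function is concave and nondecreasing. For a polynomially large $l$, the arithmetic-geometric mean inequality and the choice of the best index $i$ give

$$\sqrt{uv}\le\Gamma(u,v)\le\omega\sqrt{uv},\qquad u,v\in[\eta'/2,2].$$

Truncate the binary expansion of $1/p$ to $\sum_{i=1}^m\varepsilon_i2^{i-1-m}$, with $m$ polynomially large and $(\eta'/2)^{-2^{-m}}\le\omega$. For $t\in[\eta'/2,1]$, let

$$u_0:=1,\qquad u_i:=\Gamma(u_{i-1},t^{\varepsilon_i}),\qquad\gamma(t):=u_m.$$

By induction, each $u_i$ exceeds the value obtained with exact geometric means by a factor in $[1,\omega^2]$. Hence $\gamma$ is concave and $t^{1/p}\le\gamma(t)\le\omega^3t^{1/p}$. It follows that

$$\mu(z):=\omega^{3P}\min\{t\in[\eta'/2,1]:|z|\le\gamma(t)\}$$

satisfies (12). By monotonicity, the equations for $u_i$ may be relaxed to inequalities, which gives the linear program. The choices $\tau=\max\{0,u/\lambda-v\}$ show that its variables can be bounded by a circuit number of polynomial size. □

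The algorithm keeps a box $\mathcal I=\prod_j\mathcal I_j$ and a $\theta_j$-model $\mu_j$ on each $\mathcal I_j$, with $\theta_j=2^{-h_j}$. Let $F^+$ and $F^-$ arise from (11) by replacing $f_j$ with $\mu_j$ and $(1-\theta_j)\mu_j$, respectively. Then

$$F^--\eta\le F\le F^+\qquad\text{on }\mathcal I.\tag{13}$$

For an interval $\mathcal J_j\ne\{0\}$, let $o_j$ be an endpoint of largest modulus, and let $\nu_j$ be the length of $\mathcal J_j$ divided by $|o_j|$. For $\mathcal J_j=\{0\}$, put $o_j=\nu_j=0$. There is a constant $c_0>0$ such that, for $\mathcal J_j=[a,b]$,

$$\frac{f_j(a)+f_j(b)}2-f_j\Big(\frac{a+b}2\Big)\ge c_0\nu_j^2f_j(o_j).\tag{14}$$

By homogeneity, it suffices to check this for $o_j=1$, where it follows from strict convexity, $f_j''(1)>0$, and compactness.

Call $j$ *refinable* if

$$\theta_jf_j(o_j)>\eta'\qquad\text{and}\qquad c_0\nu_j^2<2k\theta_j.$$

In that case, write the points of $\mathcal J_j$ as $o_j(1-x)$ with $0\le x\le\nu_j$, and put $\theta':=2^{-\lceil5h_j/4\rceil}$. The polynomial

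$$1-p_jx+p_j(p_j-1)x^2/2$$

approximates $(1-x)^{p_j}$ with relative error $O((k\theta_j)^{3/2})$. This is at most $\theta'/4$ whenever $h_j\ge h_0$, for a suitable $h_0=O(\log(2k))$.

Multiplying this polynomial by any number in $[1+\theta'/3,\,1+\theta'/2]\,f_j(o_j)$ gives a $\theta'$-model on $\mathcal J_j$, called the *refined model*. Both $f_j(o_j)$ and $\theta_j$ exceed $\eta'$. Hence such a multiplier is found in polynomially many steps, by bisection on the binary exponent followed by Newton's method for a root of fixed degree.

**Algorithm 5.1.**

Step 0. Let $\mathcal I$ be the given box. Put $h_j:=h_0$, and take the models of Lemma 5.2.

Step 1. Compute $v:=\min_{\mathcal I}F^+$. If $\min_{\mathcal I}F^-\ge v-2\eta$, stop and return the smallest $v$ found so far.

Step 2. For every $j$, compute the range $\mathcal J_j$ of $z_j$ on $\mathcal S:=\{z\in\mathcal I:F^-(z)\le v-\eta\}$.

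Step 3. Choose a refinable $j$. Replace $\mathcal I_j$ by $\mathcal J_j$, $\mu_j$ by the refined model, and $h_j$ by $\lceil5h_j/4\rceil$. Go to Step 1.

**Lemma 5.3.** Step 3 always finds a refinable index. The algorithm stops after $O(k\log\log(1/\eta'))$ iterations and returns the minimum of (11) to within $3\eta$. It is a procedure in the sense of Definition 5.1.

**Proof.** For each $j$, take two points of $\mathcal S$ attaining the endpoints of $\mathcal J_j$. Let $\bar z$ be the average of these $2k$ points, and let "av" denote averaging over them. By (14) and convexity,

$$f_j(\bar z_j)\le\operatorname{av}f_j-c_0\nu_j^2f_j(o_j)/k.$$

Since $f_j\le f_j(o_j)$ on $\mathcal J_j$, relation (12) gives

$$\mu_j(\bar z_j)\le(1-\theta_j)\operatorname{av}\mu_j+(2\theta_j-c_0\nu_j^2/k)f_j(o_j)+\eta'.$$

If $j$ is not refinable, the middle term is at most $2\eta'$. If no index were refinable, we would obtain

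$$F^+(\bar z)\le\operatorname{av}F^-+\eta/2<v,$$

contradicting the definition of $v$.

An index is refined only while $\theta_j>\eta'$, and each refinement multiplies $h_j$ by at least $5/4$. This proves the iteration bound.

By (13), every $v$ is an upper bound on the minimum of $F$. Every point discarded in an iteration has $F>v-2\eta$, and at termination $F\ge v-3\eta$ on the remaining box. This proves the accuracy claim.

Finally, the minima in Step 1 are value steps. For an initial model, use the polytope of Lemma 5.2. For a refined model, write $z_j=o_j(1-\nu_ju_j)$ and use the set $0\le u_j\le1$, $u_j^2\le t_j\le1$. The model is affine in $(u_j,t_j)$, with a nonnegative coefficient of $t_j$.

In Step 2, some point satisfies $F^-<v-2\eta$. A violation $\gamma$ of the inequality defining $\mathcal S$ can be removed by moving toward that point, which changes $z_j$ by at most $2\gamma/\eta$. Hence

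$$\min_{\mathcal S}(\pm z_j)=\min_{\mathcal I}\big[\pm z_j+(2/\eta)\max\{0,F^--v+\eta\}\big],$$

and this is again a value step. □

Combining the algorithm with Section 3 gives the main result.

**Theorem 5.1.** For every fixed finite set of rational exponents greater than 1, the sign problem for power programs has a polynomial-time Turing reduction to QO. For every fixed rational $p>1$, $p\ne2$, the following problems are polynomial-time Turing equivalent:

(a) LOC$(p)$;

(b) LOC$(p)$ restricted to $\mathcal D\subseteq\{-1,0,1\}^s$;

(c) QO.

**Proof.** Apply Lemma 2.2(a), taking for $K$ a power of 2 whose exponent is divisible by the denominators of all $p_j$. The substitution $y=Kz$ gives a function of the form (11).

Exactly one of the two closed parts $y_1\ge\vartheta$ and $y_1\le\vartheta$ of the box contains minimizers. The minima over these parts are therefore different, and Lemma 2.1 gives a lower bound $1/\Lambda$ for their difference. Run Algorithm 5.1 on both parts with $\eta=1/(10\Lambda)$, and compare the results. By Lemmas 5.1 and 5.3, this solves the sign problem in polynomial time with an oracle for QO.

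Minimizing $\varphi^p$ is a power program, so (a) reduces to (c). Theorem 3.1 reduces (c) to (b), which is a special case of (a). □

The upper bound also covers the weighted Rawls problem with mixed norms tested in Ref. 1, for positive rational weights $w_i$ and a fixed finite set of rational exponents $p_i>1$. For an integer $P>\max_ip_i$, that problem is the power program which minimizes $y_0$ subject to

$$y_{ij}=w_i(x_j-d_{ij}),\qquad\sum_j|y_{ij}|^{p_i}\le u_i,\qquad|u_i|^{P/p_i}\le y_0.$$

Weights and mixed norms thus add no exact complexity beyond that of one non-Euclidean exponent.

The hardness results depend on the dimension being variable and say nothing about the planar problem. They also leave open the hardness of COV$(p)$ for noninteger $p$, and the complexity of the stationarity test of Ref. 1 at a given rational point.
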